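# MINIMUM AVERAGE VARIANCE ESTIMATION OF TYPICAL INDICES UNDER ROUGH AND BINARY DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the model $Y=g(a+B_0^TX)+\epsilon$ with bounded predictors, sub-Gaussian errors, a known number $d$ of indices, and an unknown link in a known Hölder ball of order $s>1$. Averaging over the location and the basis of the indices reduces the bias of minimum average variance estimation from $h^s$ to $h^{s+d/2}$. This has two consequences. First, let the number of predictors be fixed, and suppose that the index has a density, the subspace is identified, and the information matrix is nonsingular. Then the oracle property holds for almost every location and basis, for every $d$, with no smoothness of the design. Second, let all predictors be binary and conditionally independent given an arbitrary latent variable, with probabilities bounded away from zero and one. Let $q$ of them be relevant, where $q\to\infty$ and $q=n^{o(1)}$. For $d\ge2$ and Gaussian $(a,B_0)$, we select these from subexponentially many candidates and estimate the subspace at the rate $N^{-1/2}$, up to powers of $q$. Here $N$ is an explicit effective sample size. For normal errors and $s\le d$, this rate is minimax for each such design.

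*Key words and phrases:* Categorical predictors, central mean subspace, effective sample size, minimax rate, minimum average variance estimation, oracle property, variable selection.

## 1. Introduction

Let $Y$ be a response and $X\in\mathbb R^p$ a vector of predictors. The multi-index model is
$$Y=g(a+B_0^TX)+\epsilon,\qquad E(\epsilon\mid X)=0,\tag{1.1}$$
where $B_0\in\mathbb R^{p\times d}$ has rank $d$ and $g$ is unknown. Dimension reduction asks for the column space of $B_0$, and variable selection asks for its nonzero rows. The location $a$ and a change of basis could both be absorbed in $g$. We keep them because our results concern their typical values.

Minimum average variance estimation (MAVE, Xia et al. (2002)) avoids the linearity condition of inverse regression, but its theory has other restrictions. Wang, Xu and Zhu (2013) proved root-$n$ consistency and consistent selection for penalized MAVE when $d\le3$, and the oracle property when $d=1$. They assumed a twice differentiable design density, four derivatives of the link, and a root-$n$ initial estimator.

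Related methods face similar limits. Structural adaptation reaches the parametric rate for $d\le3$ (Hristache et al. (2001)) and, up to logarithms, for $d\le4$ (Dalalyan, Juditsky and Spokoiny (2008)). Larger $d$ has been treated by requiring more smoothness as $d$ grows (Ma and Zhu (2014)), or by using the design density (Yuan et al. (2023)). In closely related problems, uniform root-$n$ estimation is impossible when the smoothness orders of two nuisance functions sum to less than $d/2$ (Robins et al. (2009)).

Wang, Xu and Zhu (2013) also recommended MAVE for categorical predictors, which their conditions exclude, and they left very large $p$ as an open problem. Existing root-$n$ theory admits discrete predictors alongside continuous ones (Horowitz and Härdle (1996)). When all predictors are discrete, an index is in general not point identified (Bierens and Hartog (1988); Komarova (2013)).

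We therefore ask how much forward regression needs from the design. We take bounded predictors, sub-Gaussian errors, and a link of Hölder order $s>1$.

For fixed $p$, Theorem 1 needs only a density for the index, identification, and nonsingular information. For each link and each subspace, it gives the oracle property for almost every location and basis, with no bound on $d$. The three conditions hold for every Lebesgue density of $X$, however irregular, provided the gradient of the link spans $\mathbb R^d$ under the design.

For binary predictors, let $P(x)$ be the probability of the profile $x$ of the $q$ relevant predictors. Define $N>0$ by
$$N=\sum_{x\in\{-1,1\}^q}\min\{nP(x),N^{\theta}\},\qquad \theta=\frac{2s}{2s+d}.\tag{1.2}$$
The solution is unique, because the right side divided by $N$ is strictly decreasing. Thus each profile is counted at most $N^\theta$ times.

Theorem 2 attains the rate $N^{-1/2}$, up to powers of $q$. It assumes $d\ge2$, Gaussian $(a,B_0)$, a nondegenerate link, $q\to\infty$ with $q=n^{o(1)}$, and $\log p\le n^{1-\varepsilon_0}$. The design may be any unknown mixture of product laws with probabilities bounded away from zero and one. Theorem 3 shows that, for normal errors and $s\le d$, the rate is optimal for each of these designs.

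The study of typical directions goes back to Hall and Li (1993). Their result and its extension by Steinberger and Leeb (2018) give approximate linearity of conditional means for high-dimensional continuous predictors. We use typicality differently. Our bias bound adapts the random shift and dilation of Krieg and Novak (2017) and Ullrich (2017) from numerical integration. Our rounding step is a form of Le Cam's discretization device.

Section 2 describes the method and Section 3 states the theorems. Section 4 gives examples and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Methodology

### 2.1. The bias of MAVE revisited

Write $\|\cdot\|$ for the Euclidean or operator norm. Put $r=\lfloor s+d/2\rfloor$ and $\alpha=\min(s-1,1)$.

A MAVE step removes a local polynomial in the current index from the predictors, and regresses the response on what remains. Its bias is the integral of the link against a signed measure that annihilates polynomials in each window. With about $h^{-d}$ windows of side $h$ and mass $h^d$, the usual bound is $h^s$. The next result gives $h^{s+d/2}$ on average.

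**Proposition 1.** *Let $\|g\|_{C^s}\le L$, $h\le1$ and $\Lambda\ge2$. Let $\omega=\sum_c\omega_c$, where the $\omega_c$ are signed measures on disjoint cubes of side $h$ inside $\{\|u\|\le\Lambda\}$. Suppose each $\omega_c$ annihilates polynomials of degree at most $r$. Then*
$$\int_{\|a\|,\|R\|\le\Lambda}\Big|\int g(a+R^Tu)\,\omega(du)\Big|^2da\,dR\le CL^2\Lambda^{C}h^{2s}\sum_c\|\omega_c\|_{TV}^2,$$
*where $R$ ranges over $d\times d$ matrices and $C$ depends only on $d$ and $s$.*

### 2.2. A penalized initial estimator

Setting I has fixed $p$, and Setting II has binary predictors. Both are specified in Section 3. Let $S$ be the set of nonzero rows of $B_0$, let $q=|S|$, and put $m(x)=g(a+B_0^Tx)$.

Write $|A|_0$ for the number of nonzero rows of $A$. Minimize
$$\frac1n\sum_{i=1}^n\{y_i-F(A^Tx_i)\}^2+\lambda_n|A|_0\tag{2.1}$$
over $\|F\|_{C^s}\le L$ and $\|A\|\le2$. Here $\lambda_n=n^{-c_0}$ for a small constant $c_0>0$. In Setting II, also require each row of $A$ to have norm at most $|A|_0^{-1/3}$.

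Denote the fitted function by $\tilde m$ and the selected set by $\tilde S$, and discard the other predictors. Put $\Lambda=\log n$ in Setting I and $\Lambda=|\tilde S|$ in Setting II.

Take an orthonormal basis of the fitted subspace. Choose the lexicographically first $d$ rows whose minor exceeds $\Lambda^{-d}$ in absolute value, and label these pivot rows $1,\dots,d$. Let $\tilde B$ be the basis of the fitted subspace whose top block is $|\tilde S|^{-1/2}I_d$.

Normalize the true subspace in the same way, using its first nonzero minor. On the rows in $S$ this gives
$$B_0=BR,\qquad m(x)=G(B^Tx),\qquad G(u)=g(a+R^Tu).$$
The matrix $B$ depends only on the subspace. Let $\beta$ stack its free rows $B_{d+1},\dots,B_q$, and put $x_-=(x_{d+1},\dots,x_q)^T$.

### 2.3. Computation

Let $b$ be the largest power of two not exceeding $\Lambda^{-K_1}$, and let $\kappa=\Lambda^{-K_2}$. First $K_1$ and then $K_2$ is chosen sufficiently large, depending only on $d$ and $s$.

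In Setting I, take $\hat N=n$ and weights $w_i=1/n$. In Setting II, let $n_x$ count the observations whose selected profile is $x$, and put $\hat N_\tau=\sum_x\min(n_x,\tau)$. Take the largest $\tau\in\{1,2,4,\dots\}$ with $\tau\le\kappa^3\hat N_\tau^\theta$, and set
$$\hat N=\hat N_\tau,\qquad w_i=\hat N^{-1}\min(1,\tau/n_{x_i}).$$
In both settings, $\hat Q[\cdot]$ denotes the sample average with weights $w_i$.

Start from $\tilde B$. For $\sigma=\kappa^3,\kappa^3/2,\kappa^3/4,\dots$, as long as $\sigma\ge\Lambda^5\hat N^{-1/2}$, perform the following steps.

**S1.** Round the free entries of the current estimate to a grid of mesh $\Lambda^3\sigma$ with an independent uniform shift. Call the result $A$, and put $u_i=A^Tx_i$.

**S2.** Partition $\mathbb R^d$ into dyadic *blocks* $D$ of side $b$, and let $\bar u_D$ be the weighted mean in $D$. Retain $D$ if
$$\hat Q[1_D]\le\Lambda b^d,\qquad \hat Q[(u-\bar u_D)(u-\bar u_D)^T1_D]\succeq\Lambda^{-1}b^{d+2}I_d.$$
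Let $\gamma_D$ be the weighted least squares slope of $y$ on $u$ in $D$.

**S3.** Let $h$ be the largest power of two with $h^{s+d/2}\le\kappa\sigma$. Divide the retained blocks into dyadic *cells* $c$ of side $h$. Retain the cells with $\hat Q[1_c]\le\Lambda h^d$, and put $\gamma_c=\gamma_D$ for $c\subset D$.

**S4.** Minimize
$$\sum_{c\ \mathrm{retained}}\ \sum_{i:u_i\in c}w_i\{y_i-P_c(u_i)-\gamma_c^T\Delta^Tx_i\}^2\tag{2.2}$$
over polynomials $P_c$ of degree at most $r$ and matrices $\Delta$ with zero top block. The new estimate is $A+\hat\Delta$.

The output is $\hat B$, with free part $\hat\beta$. It is arbitrary if some operation is undefined. In Setting I, the whole procedure uses only the first $n_j$ observations, where $n_j=\lfloor e^{\sqrt j}\rfloor$ is the largest such number not exceeding $n$. This discards a vanishing fraction of the sample.

## 3. Asymptotic Theory

Conditions (C1) and (C2) of the Appendix are assumed throughout. They require independent sampling, bounded predictors, sub-Gaussian errors, and $\|g\|_{C^s}\le L$, with $d$, $s>1$ and $L$ known.

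### 3.1. The oracle property for any number of indices

In Setting I, the model does not change with $n$, and $\|B_0\|\le2$. Put $U=B^TX$ and define
$$\nu(x)=x_--E(X_-\mid U=B^Tx),\qquad W=E[\nu(X)\nu(X)^T\otimes\nabla G(U)\nabla G(U)^T].$$
We use the following conditions.

(A1) $U$ has a Lebesgue density.

(A2) If $F\in C^s$, $A\in\mathbb R^{p\times d}$ and $F(A^TX)=m(X)$ almost surely, then $\mathrm{span}(A)=\mathrm{span}(B_0)$.

(A3) $W$ is nonsingular.

**Theorem 1.** *Fix any $d\ge1$, the law of $(X,\epsilon)$, the link $g$, and the subspace $\mathrm{span}(B_0)$. There is a Lebesgue null set of pairs $(a,R)$ outside which the following holds. If $\|B_0\|\le2$ and* (A1)–(A3) *hold, then*

(i) $\Pr(\tilde S=S)\to1$;

(ii) $\displaystyle\sqrt n(\hat\beta-\beta)=W^{-1}\frac1{\sqrt n}\sum_{i=1}^n\{\nu(x_i)\otimes\nabla G(B^Tx_i)\}\epsilon_i+o_P(1)$.

*In particular, if $\mathrm{var}(\epsilon\mid X)=\sigma_\epsilon^2$, the limit law is $N(0,\sigma_\epsilon^2W^{-1})$.*

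For homoscedastic errors, this covariance is the semiparametric efficiency bound with $S$ known; see Ma and Zhu (2014). Conditions (A1)–(A3) allow categorical components of $X$.

**Corollary 1.** *In Theorem 1,* (A1)–(A3) *hold whenever $X$ has a Lebesgue density and $E\{\nabla G(U)\nabla G(U)^T\}$ is nonsingular.*

**Remark 1.** The exceptional set concerns only $(a,R)$. No subspace is excluded, which matters because sparse subspaces themselves form a null set.

### 3.2. The minimax rate with binary predictors

In Setting II, $d\ge2$ and the model may change with $n$. Fix $p_0,\varepsilon_0>0$.

(B1) $X\in\{-1,1\}^p$. Given a latent variable $\xi$ with arbitrary law, its coordinates are independent, and $p_0\le\Pr(X_k=1\mid\xi)\le1-p_0$.

(B2) $q\to\infty$, $q=n^{o(1)}$, and $\log p\le n^{1-\varepsilon_0}$.

(B3) The set $S$ is arbitrary. The entries of $B_0$ in these rows are $N(0,1/q)$, and $a\sim N(0,I_d)$. These variables are independent of each other and of the $(x_i,\epsilon_i)$.

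Condition (B1) holds for any binary vector recorded with independent misclassification at rate $p_0\le1/2$. Under (B3), the subspace is uniformly distributed among the $d$-dimensional subspaces of $\mathbb R^S$.

Let $\mathcal G$ be the class of links satisfying (C2) and $\int_{\|u\|\le1}\nabla g\nabla g^Tdu\succeq L^{-1}I_d$. Let $\Pi$ and $\hat\Pi$ be the projections onto the true and estimated subspaces. The link is nonrandom, and the probabilities below include the draw of $(a,B_0)$.

**Theorem 2.** *Assume $d\ge2$ and* (B1)–(B3)*, and define $N$ by* (1.2)*. For a constant $C=C(d,s)$, the estimator of Section 2 satisfies*
$$\inf_{g\in\mathcal G}\Pr\big(\tilde S=S,\ \|\hat\Pi-\Pi\|\le q^CN^{-1/2}\big)\to1.$$

The estimator does not use $P$, $q$ or $N$.

**Theorem 3.** *Assume $d\ge2$ and* (B1)–(B3)*. Let $\epsilon$ be standard normal and independent of $X$, and let $L$ be large enough in terms of $d$ and $s$. There is $C=C(d,s)$ such that every estimator $\check\Pi$, even one that knows $P$ and $S$, has the following properties.*

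(i) *If $s\le d$, then $\inf_{g\in\mathcal G}\Pr(\|\check\Pi-\Pi\|\le q^{-C}N^{-1/2})\to0$.*

(ii) *For every $s>1$, the same holds with the radius $(q\log n)^{-C}(n^\theta N^{1-\theta})^{-1/2}$.*

The proof of Theorem 2 shows that $N$ exceeds every power of $q$. Hence, for $s\le d$, the minimax rate is $N^{-1/2+o(1)}$.

**Corollary 2.** *Under the conditions of Theorem 3, suppose the predictors are independent, and let $H=-\sum_xP(x)\log P(x)$.*

(i) *If $\liminf H/\log n>d/(2s+d)$, the rate $q^Cn^{-1/2}$ is attained.*

(ii) *If $\limsup H/\log n<d/(2s+d)$, then for some $c>0$ no estimator attains $n^{-1/2+c}$ uniformly over $\mathcal G$.*

## 4. Examples

**Example 1.** Suppose $d<p$ and $E\|X-X'\|^{-t}<\infty$ for an independent copy $X'$ and some $t\in(p-1,p)$. The design may be singular. For almost every subspace, $U$ has a density and the conditional laws given $U$ have finite $(t-d)$-energy (Mattila (1995, Theorems 9.7 and 10.7)). These laws therefore lie in no hyperplane of their fibres. The design also gives no mass to $C^1$ hypersurfaces. The proof of Corollary 1 then gives (A1)–(A3) whenever $E(\nabla G\nabla G^T)$ is nonsingular.

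**Example 2.** For independent fair signs, $N=\min\{n,2^{q(1+2s/d)}\}$. With $s=d=2$, the minimax rate is $\max(n^{-1/2},2^{-3q/2})$ up to powers of $q$. Thus $n^{1/3}$ distinct profiles already give the parametric exponent.

**Example 3.** Suppose (B1) holds and a latent class of probability $\varpi$ has independent fair signs. Then $N\ge\min\{\varpi n,2^{q(1+2s/d)}\}$, whatever the other classes are. A rare but diverse class can thus supply information while contributing little to the entropy.

## 5. Concluding Remarks

For almost every location and basis, neither the bound $d\le3$ nor smoothness of the design is needed for the oracle property. With binary predictors and typical loadings, the rate is governed by the count (1.2).

Several limitations remain. Theorem 1 is not uniform in $(a,R)$, and Theorem 2 makes no claim about an individual loading matrix. The design must not depend on the link, so autoregressions are not covered. Steps S1–S4 are least squares calculations, but (2.1) is a combinatorial search. The powers of $q$ are not optimized. Finally, for $s>d$ we obtain the threshold of Corollary 2, but not the exact rate below it.

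## Appendix

**Regularity Conditions.**

(C1) The pairs $(x_i,\epsilon_i)$ are independent copies of $(X,\epsilon)$, whose law does not depend on $(g,a,B_0)$. Also $X\in[-1,1]^p$, and $E(e^{t\epsilon}\mid X)\le e^{Lt^2}$ for all real $t$.

(C2) $\|g\|_{C^s}\le L$, where $d$, $s>1$ and $L$ are fixed and known. This norm bounds, on $\mathbb R^d$, all derivatives of order at most $\lceil s\rceil-1$ and the Hölder constants of order $s-\lceil s\rceil+1$ of the highest ones.

Constants $c$ and $C$ may change between lines. Constants in exponents of $\Lambda$ or $q$ depend only on $d$ and $s$. They do not depend on $K_1$ or $K_2$, except in the final bound of Theorem 2. We write "whp" for "with probability tending to one". The $N(0,\eta^2I_d)$ density is $\phi_\eta$, and $\zeta$ is an independent $N(0,I_d)$ vector. The set $\Psi$ consists of the monomials of degree at most two in $x_1,\dots,x_q$.

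In Setting II, $R$ has independent standard normal entries. It suffices to work on $\{\|a\|,\|R\|,\|R^{-1}\|\le M\}$ for each fixed $M$, and multiplicative constants may depend on $M$. In both settings we then have $\|G\|_{C^s}\le C$, and whp $\|B\|\le C$.

**Proof of Proposition 1.** Put $k=r+1$, so that $2k-d>2s$, and let $\Omega=\sum_c\|\omega_c\|_{TV}^2$. Let $\varphi$ have unit $L_2$ norm and Fourier transform supported in $\{\|t\|\le T\}$. The Bramble–Hilbert inequality on each cube gives
$$\sum_c\inf_{\deg P\le r}\sup_c|\varphi-P|^2\le Ch^{2k-d}\|\nabla^k\varphi\|_2^2\le CT^d(hT)^{2k-d}.$$
If $hT\ge1$, Sobolev's inequality on subcubes of side about $1/T$ gives $\sum_c\sup_c|\varphi|^2\le CT^d$. By the Cauchy–Schwarz inequality and duality,
$$\int_{\|t\|\le T}|\hat\omega(t)|^2dt\le C\Omega T^d\min\{1,(hT)^{2k-d}\}.\tag{A.1}$$

Multiply $g$ by a smooth cutoff equal to one on the ball of radius $2\Lambda^2$. This does not change the integral to be bounded. Its differences of order $k$ with step $v$ have $L_2$ norm at most $CL\Lambda^C\|v\|^s$, and hence $\int_{\|t\|>T}|\hat g|^2\le CL^2\Lambda^CT^{-2s}$.

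Extend the integral over $a$ to $\mathbb R^d$. By Plancherel's identity it becomes a constant times $\int|\hat g(t)|^2|\hat\omega(Rt)|^2dt$. Rotating $t$ to the first axis and integrating over the columns of $R$ gives
$$\int_{\|R\|\le\Lambda}|\hat\omega(Rt)|^2dR\le C\Lambda^C\|t\|^{-d}\int_{\|v\|\le\Lambda\|t\|}|\hat\omega(v)|^2dv.$$
By (A.1), the total is at most
$$C\Lambda^C\Omega\int|\hat g(t)|^2\min\{1,(h\|t\|)^{2k-d}\}dt.$$
Summing over dyadic shells and using $2k-d>2s$ completes the proof. ∎

We next prove three lemmas used in both settings.

**Lemma 1.** *If $c_0$ is small enough, then whp $|\tilde S|\le q$ and $\|\tilde m-m\|_{L_2}^2\le2q\lambda_n$, where the norm is taken under the law of $X$.*

**Proof.** The true function is whp feasible in (2.1). Comparison with it gives $|\tilde S|\le n^{2c_0}$ whp.

The feasible functions with at most $n^{2c_0}$ nonzero rows have a sup-norm $n^{-2c_0}$-net of log-cardinality at most $Cn^{3dc_0}+Cn^{2c_0}\log(pn)$. To construct it, list the supports, discretize $A$, and cover the Lipschitz functions on a ball of radius $2n^{c_0}$.

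For a feasible $m'$, the excess loss $(m-m')^2+2\epsilon(m-m')$ is sub-Gaussian. For small $c_0$, a union bound shows that its sample mean is whp within $\lambda_n/2$ of its expectation, uniformly in $m'$. Hence $\|\tilde m-m\|_{L_2}^2+\lambda_n|\tilde S|\le\lambda_n(q+1/2)$. ∎

Call a step *ideal* if it uses the true support and pivots and if $A$ is the rounding of $B$ itself. Then
$$\max_i\|(A-B)^Tx_i\|\le C\Lambda^4\sigma\le bh,\qquad h\le b.\tag{A.2}$$
Here we used $\sigma/h\le C\kappa^{1/3}$, which follows from $\sigma\le\kappa^3$ and $s+d/2>3/2$.

In a retained cell, let $\hat\nu_i$ be the residual of $x_{i,-}$ after weighted projection onto polynomials of degree at most $r$ in $u_i$. Put $\hat\nu_i=0$ elsewhere. Let $\gamma^\circ$ be the slope in S2 computed from the $m(x_i)$ in place of the $y_i$. Define
$$\hat W=\hat Q[\hat\nu\hat\nu^T\otimes\gamma\gamma^T],\qquad T_\sigma=\sum_D\|\hat Q[\hat\nu\,G(u)1_D]\|^2.$$

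**Lemma 2.** *Suppose that whp $\log\hat N\le C\Lambda$ and $\hat N$ exceeds each fixed power of $\Lambda$.*

(i) *Whp, in all ideal steps and retained blocks, $\gamma_D$ and $\gamma_D^\circ$ are within $C\Lambda b^\alpha$ of $\nabla G(u)$ for all $u\in D$.*

(ii) *Fix $B$, the predictors and the grid shifts. The pairs with $\|a\|,\|R\|\le\Lambda$ for which $T_\sigma>\kappa\sigma^2$ in some ideal step have Lebesgue measure at most $C\Lambda^C\kappa$.*

(iii) *Suppose also that whp the support and pivots are correct, $\|\tilde B-B\|\le\kappa^3$, and every ideal step has $T_\sigma\le\kappa\sigma^2$ and $\hat W\succeq\Lambda^{-2}I$. Then whp $\|\hat B-B\|\le\Lambda^5\hat N^{-1/2}$. In terms of the last ideal step,*
$$\hat\beta-\beta=\hat W^{-1}\hat Q[(\hat\nu\otimes\gamma^\circ)\epsilon]+o_P(\hat N^{-1/2}).\tag{A.3}$$

**Proof.** There are $O(\Lambda)$ steps, each with at most $C(\Lambda/b)^d$ occupied blocks.

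(i) By the retention rule, responses bounded by $t$ have a slope of norm at most $\Lambda t/b$. By (A.2), $m(x_i)$ differs from the tangent plane of $G$ at a point of $D$, evaluated at $u_i$, by at most $Cb^{1+\alpha}$. This proves the claim for $\gamma^\circ$.

Since $w_i\le1/\hat N$, the conditional second moment of $\gamma_D-\gamma_D^\circ$ is at most $C\Lambda b^{-d-2}/\hat N$. A union bound proves the claim for $\gamma$.

(ii) In an ideal step, $\hat\nu$ does not depend on $(a,R)$. On a retained cell, each coordinate of $\hat\nu$ defines a signed measure that annihilates polynomials of degree at most $r$. Its total variation is at most $\hat Q[1_c]$, because projection does not increase the $L_2$ norm. Also $\sum_c\hat Q[1_c]^2\le\Lambda h^d$.

Apply Proposition 1 to each block and coordinate. This gives
$$\int T_\sigma\,da\,dR\le C\Lambda^Ch^{2s+d}\le C\Lambda^C\kappa^2\sigma^2.$$
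Markov's inequality gives (ii).

(iii) Whp, in no step is a free entry of $B$ within $\sigma$ of a rounding boundary, since the total probability is $O(\Lambda\cdot q\Lambda^{-3})$. On this event, a step is ideal whenever its input is within $\sigma$ of $B$.

Put $\Delta=B-A$. By (i) and (A.2), the retained observations satisfy
$$y_i=G(u_i)+\gamma_c^T\Delta^Tx_i+e_i+\epsilon_i,\qquad |e_i|\le C\Lambda^5b^\alpha\sigma.$$
Since $\gamma$ is constant on cells, the error after (2.2) is
$$\hat W^{-1}\hat Q[(\hat\nu\otimes\gamma)\{G(u)+e+\epsilon\}].$$
The term in $e$ is at most $C\Lambda^6b^\alpha\sigma$. The term in $G$ is at most $C\Lambda^2(\Lambda/b)^{d/2}T_\sigma^{1/2}$. Both are at most $\Lambda^{-6}\sigma$ for suitable $K_1$ and $K_2$.

In the term in $\epsilon$, replacing $\gamma$ by $\gamma^\circ$ costs at most
$$\Lambda^2\sum_D\|\gamma_D-\gamma_D^\circ\|\,\|\hat Q[\hat\nu\epsilon1_D]\|.$$
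Its conditional mean is at most $C(\Lambda/b)^C/\hat N$, so it is $o_P(\hat N^{-1/2})$ uniformly over the steps.

Finally, $\hat Q[(\hat\nu\otimes\gamma^\circ)\epsilon]$ has conditional second moment at most $Cq/\hat N$. Whp its norm is at most $\Lambda^2\hat N^{-1/2}$ in all steps. The output of each step is therefore within $\sigma/2$ of $B$, and by induction all steps are ideal. The last step has $\sigma<2\Lambda^5\hat N^{-1/2}$, which gives both conclusions. ∎

To control $\hat W$, let $h_*$ be the smallest bandwidth used, and put
$$\eta=b^2h_*,\qquad \hat f_\psi(u)=\hat Q[\psi(x)\phi_\eta(u-B^Tx)].$$
Consider any reference pair $(x,V)$ with $x\in[-1,1]^q$ and with $V$ having a density $f$. Put $f_\psi(u)=f(u)E\{\psi(x)\mid V=u\}$, and let $\bar f_\psi$ be its average over blocks. Let $\pi_D$ and $\Sigma_D$ be the mean and covariance of $x_-$ given $V\in D$.

**Lemma 3.** *Suppose $\sum_{\psi\in\Psi}\|\hat f_\psi-\bar f_\psi\|_1\le\delta$, where $\delta\ge b$ is sufficiently small. In each ideal step, there is a collection of cells and blocks, of total $\hat Q$-mass and $\bar f$-mass at most $Cq^2\sqrt\delta$, outside which the following holds. Every cell $c\subset D$ with $24/\Lambda\le\bar f\le\Lambda/2$ is retained, and*
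$$\hat\nu_i=x_{i,-}-\pi_D+O(\sqrt{q\delta})\quad(u_i\in c),\qquad \hat Q[\hat\nu\hat\nu^T1_c]=\bar fh^d\{\Sigma_D+O(q\sqrt\delta)\}.$$
*Also, $A^Tx_i$ and $B^Tx_i$ lie in the same block, except on $\hat Q$-mass $C\delta$.*

**Proof.** For a cell $c$ with center $u_c$, let $J_{cj}(u)=\{(u-u_c)/h\}^j1_c(u)$, where $j$ is a multi-index with $|j|\le2r$. Define
$$e_c=\sum_{\psi,j}\Big|\hat Q[\psi J_{cj}(A^Tx)]-\int\bar f_\psi J_{cj}\Big|.$$
If $A^Tx$ is replaced by $V'=B^Tx+\eta\zeta$ and we average over $\zeta$, these quantities sum to at most $C\delta$.

By (A.2), $\|V'-A^Tx\|\le2\delta h$ except with probability $C\delta^2$. Since $\bar f$ is constant on cells, $V'$ is within $2\delta h$ of a cell boundary with probability at most $C\delta$. In all other cases the two points share a cell, and each $J_{cj}$ changes by at most $C\delta$. Thus $\sum_ce_c\le Cq^2\delta$. The same argument applies to blocks, and with $B$ in place of $A$, which gives the last assertion.

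Remove the cells with $e_c>\sqrt\delta\,\bar fh^d$, and the blocks that fail the corresponding bound. They have the stated mass. On a remaining cube, the normalized moments are within $\sqrt\delta$ of those obtained when $u$ is uniform on the cube and independent of $x$, with $x$ distributed as given $V\in D$. For that law, the polynomial Gram matrix is a fixed nonsingular matrix, and the projection of $x_-$ is $\pi_D$. The retention rules and both expansions follow by perturbing the normal equations. ∎

**Proof of Theorem 1.** Step I treats the initial estimator, Step II the information matrix, and Step III the exceptional set. If $q=d$, only selection needs proof.

*Step I.* Consider any sequence of feasible functions satisfying the conclusion of Lemma 1. Along a subsequence, the matrices converge, and the links converge locally in $C^1$. By (A2), the limiting matrix spans the true subspace. So eventually $\tilde S\supset S$, and hence $\tilde S=S$.

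Using the true pivots, write $\tilde m(x)=F_n\{(B+\Delta_n)^Tx\}$. Here $\Delta_n\to0$, and $F_n\to F$ locally in $C^1$. We have $F(U)=G(U)$ almost surely. The gradient of a $C^1$ function vanishes almost everywhere on its zero set, so (A1) gives $\nabla F(U)=\nabla G(U)$. Therefore, in $L_2$,
$$\tilde m-m=(F_n-G)(U)+\nabla G(U)^T\Delta_n^TX+o(\|\Delta_n\|).$$
Subtracting conditional means given $U$ and using (A3) yields $\|\Delta_n\|\le C\|\tilde m-m\|_{L_2}$. The constant does not depend on the subsequence. Thus whp the support and pivots are correct, and $\|\tilde B-B\|\le Cn^{-c_0/2}\le\kappa^3$.

*Step II.* Take $(X,U)$ as the reference pair. The functions $f_\psi$ are integrable and have bounded support. Hence $\phi_\eta*f_\psi$ and $\bar f_\psi$ both tend to $f_\psi$ in $L_1$.

Also $E\|\hat f_\psi-\phi_\eta*f_\psi\|_1\le C(n\eta^d)^{-1/2}\to0$, since $\eta=n^{-1/(2s+d)+o(1)}$. So Lemma 3 applies whp with some $\delta\to0$.

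The blocks with $\bar f\notin[24/\Lambda,\Lambda/2]$ have vanishing mass. On any cell, $\hat Q[\|\hat\nu\|^21_c]\le q\hat Q[1_c]$. By martingale convergence, the block means $\pi_D$ tend to $E(X_-\mid U)$ in $L_2$. Together with Lemma 2(i), these facts give
$$\hat Q\big[\|\hat\nu\otimes\gamma-\nu\otimes\nabla G(B^Tx)\|^2\big]=o_P(1)\tag{A.4}$$
uniformly over ideal steps, and likewise with $\gamma^\circ$. In particular, $\hat W\to W$ in probability, uniformly over these steps.

*Step III.* Let $\rho_j(a,R)$ be the probability that $T_\sigma>\kappa\sigma^2$ in some ideal step with sample size $n_j$. By Lemma 2(ii), its integral over any bounded set is $O\{(\log n_j)^{-3}\}=O(j^{-3/2})$. Thus $\rho_j(a,R)\to0$ for almost every $(a,R)$.

For such a pair, (A.3) holds. By (A.4) and a conditional variance calculation, we may replace $\hat\nu\otimes\gamma^\circ$ there by $\nu\otimes\nabla G$. Since $n_{j+1}/n_j\to1$, the expansion holds along all $n$. ∎

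**Proof of Corollary 1.** Condition (A1) is immediate. If $F(A^TX)=m(X)$ almost surely, the gradients of the two sides agree almost surely. The gradients of $m$ span $\mathrm{span}(B_0)$, which gives (A2). Given $U$, the vector $X_-$ has a density and hence a nonsingular covariance matrix. This gives (A3). ∎

**Proof of Theorem 2.** There are five steps. All bounds are uniform over $\mathcal G$, and $\ell$ denotes a factor of the form $C(\log q)^C$.

Until the last paragraph we condition on $(a,R)$. The free rows of $B$ are then independent centered normal vectors with covariance comparable to $I_d/q$. Whp,
$$cI_d\preceq B^TB\preceq CI_d,\qquad q^{-2}\le\|B_k\|\le\ell q^{-1/2}\quad(k\le q).$$
By the definition of $\mathcal G$ and the Hölder continuity of $\nabla G$, there is a bounded number of balls $\mathcal O$, of radius $c$ and in a bounded region, with the following property. For every matrix $\Delta$ with $d$ columns,
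$$\|\Delta\nabla G(u)\|\ge c\|\Delta\|\quad\text{throughout one of these balls.}\tag{A.5}$$

*Step I. Random projections.* Call a law $Q$ on $\{-1,1\}^q$ *spread* if $Q(x')\ge cQ(x)$ whenever $x$ and $x'$ differ in one coordinate. By the chain rule, its atoms are at most $e^{-cq}$. Hamming balls of radius $\varepsilon q$ therefore have exponentially small mass when $\varepsilon$ is small. The same is true after deleting a bounded number of coordinates. We need two facts about a nonrandom spread law.

First, for each fixed $K$, whp
$$\int_{\log q\le\|t\|\le q^K}\big|Q[\psi e^{it^TB^Tx}]\big|dt\le q^{-K}\qquad(\psi\in\Psi).\tag{A.6}$$
Whp this also holds, for all $k$, with rows $1,\dots,d,k$ of $B$ set to zero.

To see this, draw $x$ and $x'$ independently from $Q$, and let $H(x,x')$ be their Hamming distance on the coordinates with Gaussian rows. The mean square of the integrand is at most
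$$E\exp\{-c\|t\|^2H(x,x')/q\}\le e^{-c\|t\|^2}+e^{-cq}.\tag{A.7}$$
Markov's inequality and a union bound give (A.6).

Second, for each ball $\mathcal O'$ of radius $c$ in a bounded region, whp
$$Q(B^Tx\in\mathcal O')\ge(\log q)^{-1/2}.\tag{A.8}$$
Draw $x^1,\dots,x^k$ independently from $Q$, with $k$ fixed. The vertices within $\varepsilon\sqrt q$ of a subspace of dimension at most $k$ are covered by $(C/\varepsilon)^k$ Hamming balls of radius $C\varepsilon^2q$. So whp each $x_-^j$ is at distance at least $\varepsilon\sqrt q$ from the span of its predecessors, where $\varepsilon$ does not depend on $k$.

Given the earlier projections, $B^Tx^j$ is then normal with covariance between $cI_d$ and $CI_d$. Its conditional mean has bounded second moment. Except with probability $C/t^2$, at least half of these means have norm at most $t$. At each such index, the conditional probability of hitting $\mathcal O'$ is at least some $c(t)>0$. Therefore
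$$E\{1-Q(B^Tx\in\mathcal O')\}^k\le C/t^2+\{1-c(t)\}^{k/2}+o(1).$$
Letting $q$, then $k$, then $t$ tend to infinity proves (A.8).

*Step II. The initial estimator.* Given $\xi$, let $\mu_\xi$ and $\Sigma_\xi$ be the mean and covariance of $X_S$. The matrix $\Sigma_\xi$ is diagonal, with $\Sigma_\xi\succeq cI$. Put $Z=X_S-\mu_\xi$, $U=B^TX_S$ and $V=U+\kappa^4\zeta$.

By Markov's inequality, with probability at least $1-C/t^2-o(1)$, at least half of the values of $\xi$, in measure, satisfy both $\|B^T\mu_\xi\|\le t$ and (A.6) for the conditional law. By Lemma 1, one of these values also has
$$\|\tilde m-m\|_\xi\le\varepsilon_n=2(q\lambda_n)^{1/2},$$
where $\|\cdot\|_\xi$ is the conditional $L_2$ norm. By (B2), $\varepsilon_n$ is smaller than every negative power of $q$. Fix this $\xi$. Since $t$ is arbitrary, the conclusions of this step hold whp.

For $\|v\|\le\log q$, the vector $z=Bv$ has $\|z\|\le\ell$ and $\|z\|_\infty\le\ell q^{-1/2}$. Expand the characteristic function of each coordinate of $Z$. Up to errors of norm $\ell q^{-1/2}$, the expectations of $e^{iz^TZ}$, $Ze^{iz^TZ}$ and $ZZ^Te^{iz^TZ}$ are $e^{-z^T\Sigma_\xi z/2}$ times
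$$1,\qquad i\Sigma_\xi z,\qquad \Sigma_\xi-\Sigma_\xi zz^T\Sigma_\xi,$$
respectively. These are the Gaussian values.

Apply Fourier inversion, using (A.6) for the higher frequencies. Uniformly on bounded sets, the density of $V$ is bounded below, and
$$\mathrm{cov}(Z\mid V=u,\xi)=\Sigma_\xi-\Sigma_\xi B(B^T\Sigma_\xi B)^{-1}B^T\Sigma_\xi+o(1).\tag{A.9}$$
This quadratic form is bounded below on the orthogonal complement of $\mathrm{span}(B)$. By (A.5), also $E\{\nabla G(U)\nabla G(U)^T\mid\xi\}\succeq cI_d$.

Let $D_k$ denote half the difference between setting $x_k=1$ and setting $x_k=-1$. By (B1), $\|D_k(\tilde m-m)\|_\xi\le C\varepsilon_n$. For $k\in S$,
$$D_km=B_k^T\nabla G(U)+O(\|B_k\|^{1+\alpha}),$$
so $\|D_km\|_\xi\ge cq^{-2}$. Thus $S\subset\tilde S$, and Lemma 1 gives $S=\tilde S$.

Write $\tilde m(x)=F(A^Tx)$. Expand $D_k\tilde m$ in the same way, sum the squares over $k$, and use $\|A_k\|\le q^{-1/3}$. This gives
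$$\|A\nabla F(A^TX)-B\nabla G(U)\|_\xi=o(1).\tag{A.10}$$
Multiplying by $\nabla G(U)^T$ and taking expectations shows that $B=AM_1+o(1)$ with $M_1$ bounded. Hence $A=(B+\Delta)M_2$, where $B^T\Delta=0$, $\Delta=o(1)$, and $M_2$ and $M_2^{-1}$ are bounded.

Put $F_1(u)=F\{M_2^T(u+\Delta^T\mu_\xi)\}$, so that $\tilde m=F_1(U+\Delta^TZ)$. By (A.10) and boundedness, $\nabla F_1(U+\Delta^TZ)-\nabla G(U)\to0$ in $L_4$. The $L_4$ norm of $\Delta^TZ$ is at most $C\|\Delta\|$. Therefore, in the norm $\|\cdot\|_\xi$,
$$\tilde m-m=(F_1-G)(V)+\nabla G(V)^T\Delta^TZ+o(\|\Delta\|)+O(\kappa^4).$$
Subtract conditional means given $V$, and use (A.5) and (A.9). We obtain $\|\Delta\|\le C(\varepsilon_n+\kappa^4)$. Hence the pivots are correct, and $\|\tilde B-B\|\le C\sqrt q\,\|\Delta\|\le\kappa^3$.

*Step III. The weights.* For a fixed integer $\tau\ge1$, let
$$N_\tau=E\hat N_\tau,\qquad Q(x)=E\min(n_x,\tau)/N_\tau.$$
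Since $E\min(n_x,\tau)\asymp\min\{nP(x),\tau\}$ and $P$ is spread, $Q$ is spread. Also $N_\tau$ and $N$ are at least $c\min(n,e^{cq})$, which exceeds every power of $q$.

Let $|\varphi|\le1$. Deleting observation $i$ changes $\sum_x\varphi(x)\min(n_x,\tau)$ by at most $1\{n_{x_i}\le\tau\}$. The Efron–Stein inequality bounds the variance of this sum by $N_\tau$. Consequently, for weights with cap $\tau$,
$$\mathrm{var}(\hat N_\tau)\le N_\tau,\qquad E|\hat Q[\varphi]-Q[\varphi]|^2\le4/N_\tau.\tag{A.11}$$

Since $\hat N_\tau\le2^q\tau$, only $O(q)$ dyadic caps can be chosen, and $\log\hat N=O(q)$. Whp $\hat N_\tau/N_\tau\in[1/2,2]$ for all of them. Doubling $\tau$ divides $N_\tau^\theta/\tau$ by at least $2^{1-\theta}$. The chosen cap thus lies whp in a nonrandom set of bounded size, and we may treat each element of that set separately.

For $\tau\le N^\theta$, (1.2) gives $N_\tau\ge c\tau N^{1-\theta}$. Every dyadic $\tau\le c\kappa^{3/(1-\theta)}N^\theta$ is therefore admissible whp. Together with $h_*^{2s+d}\ge c\kappa^2/\hat N$, this gives
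$$\hat N\ge c\kappa^{3/(1-\theta)}N,\qquad \max_x\hat Q(x)\le\tau/\hat N\le C\kappa h_*^d.\tag{A.12}$$

*Step IV. The conditional covariance.* Now take as the reference pair $x\sim Q$ and $V=B^Tx+b\zeta$. By (A.6) and Fourier inversion, all derivatives of order at most three of the $f_\psi$ are bounded by $\ell$. We claim that
$$\mathrm{cov}(x_-\mid V=u)\succeq(q\ell)^{-1}I\quad\text{whenever } f(u)\ge1/\log q.\tag{A.13}$$

Let $v$ be a unit vector with $v_1=\dots=v_d=0$. Let $\mu$ and $e^2$ be the conditional mean and variance of $v^Tx$. Choose $k$ with $|v_k|\ge q^{-1/2}$, and put $I=\{1,\dots,d,k\}$. Let $f_I$ be the density of $V_I=B_{I^c}^Tx_{I^c}+b\zeta$, and let $\varphi(t)=E(v_{I^c}^Tx_{I^c}\mid V_I=t)$.

We have $f(u)\le\sum_{z\in\{-1,1\}^I}f_I(u-B_I^Tz)$, and $f_I$ is $\ell$-Lipschitz. Hence $f_I\ge cf(u)$ on a ball about $u$ containing all the points $u-B_I^Tz$. On this ball the third derivatives of $\varphi$ are at most $\ell\|v\|_1\le\ell\sqrt q$, by the version of (A.6) with deleted rows.

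Given $x_{I^c}$, each value $z$ of $x_I$ has probability at least $c$. Jensen's inequality gives
$$f(u)e^2\ge c\sum_zf_I(u-B_I^Tz)\{v_I^Tz+\varphi(u-B_I^Tz)-\mu\}^2.$$
Each expression in braces is thus $O(e)$. Multiply it by $z_j$, average over $z$, and expand $\varphi$ about $u$. The constant and quadratic terms vanish by symmetry, so
$$|v_j-B_j^T\nabla\varphi(u)|\le Ce+\ell/q\qquad(j\in I).$$
For $j\le d$, we have $v_j=0$ and $B_j$ is $q^{-1/2}$ times the $j$th unit vector. Hence $\|\nabla\varphi(u)\|\le C\sqrt q\,(e+\ell/q)$. The case $j=k$ now gives $q^{-1/2}\le\ell(e+1/q)$, which proves (A.13).

*Step V. Conclusion.* We bound $\|\hat f_\psi-f_\psi\|_2^2$ by Plancherel's identity.

On $\|t\|\le q/b$, (A.11) lets us replace $\hat Q$ by $Q$, with an error smaller than every negative power of $q$. By (A.6), the difference between the two Gaussian multipliers then contributes at most $\ell b^4$.

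On $\|t\|>q/b$, the transform of $f_\psi$ is negligible. The calculation in (A.7), applied to $\hat Q$, gives
$$E\big(|\hat Q[\psi e^{it^TB^Tx}]|^2\mid x_1,\dots,x_n\big)\le e^{-c\|t\|^2/q}+2^d\max_x\hat Q(x).$$
By (A.12), these frequencies contribute at most $C\kappa h_*^d\eta^{-d}=C\kappa b^{-2d}$ in conditional mean. This is at most $b^4$ for large $K_2$.

All the functions involved have negligible mass outside a ball of radius $C\sqrt q$, and $|f_\psi-\bar f_\psi|\le\ell b$. Thus Lemma 3 applies whp with $\delta=q^Cb$. Choose $K_1$ so that $q^3\sqrt\delta\to0$.

By (A.8), in each ball of (A.5), the blocks with $\bar f\ge2/\log q$ have mass at least $c(\log q)^{-1/2}$. On these blocks $\bar f\le\ell$. By (A.13) and the Lipschitz bounds on the $f_\psi$, they also have $\Sigma_D\succeq(q\ell)^{-1}I$. Lemmas 2(i) and 3 now show that, for every $(q-d)\times d$ matrix $\Delta$,
$$\hat Q[(\hat\nu^T\Delta\gamma)^2]\ge\|\Delta\|^2/(q\ell).$$
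Hence whp $\hat W\succeq q^{-2}I$ in every ideal step.

Finally, condition on $B$ in place of $(a,R)$. The conditional density of $R_1=(B^TB)^{1/2}R$ is proportional to
$$|\det R_1|^{q-d}\exp(-q\|R_1\|_F^2/2).$$
It is maximal at $(1-d/q)^{1/2}I_d$, and is at least a constant fraction of its maximum within distance $1/q$ of that point. It is therefore bounded by $Cq^{d^2}$.

On $\{\|B\|\le C\}$, the conditional density of $(a,R)$ has a bound of the same order. By Lemma 2(ii), $T_\sigma\le\kappa\sigma^2$ in all ideal steps, except with probability $O(q^C\kappa)+o(1)\to0$. Lemma 2(iii) and (A.12) complete the proof. ∎

**Proof of Theorem 3.** We put a prior on the link and bound the Fisher information for one loading. Write $U_x=a+B_0^Tx$.

*Step I. The prior.* Fix a smooth link $g_0$ that satisfies the inequalities defining $\mathcal G$ strictly. Let $Z_0,Z_1,\dots$ be independent centered stationary Gaussian fields whose reproducing kernel Hilbert space is the Sobolev space $H^k(\mathbb R^d)$, for an integer $k>s+d/2+3$. Put
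$$Z(u)=q^{-1}\sum_{l\ge0}(l+1)^{-2}2^{-ls}Z_l(2^lu).$$
By Gaussian concentration on unit cubes, the expected $C^s$ norm of $Z$ on the ball of radius $2q$ is at most
$$Cq^{-1}\sum_l(l+1)^{-2}(l+\log q)^{1/2}\to0.$$
Whp all $U_x$ lie in the ball of radius $q$. After cutting off $Z$ outside that ball, $g_0+Z$ belongs to $\mathcal G$ whp. It therefore suffices to bound the success probability when $g=g_0+Z$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $Z$. If $\varphi=\sum_l\varphi_l(2^l\cdot)$, then
$$\|\varphi\|_{\mathcal H}^2\le q^2\sum_l(l+1)^42^{2ls}\|\varphi_l\|_{H^k}^2.\tag{A.14}$$

*Step II. The information.* Given $(a,B_0)$ and the predictors, the response vector is normal. Its covariance is $\Gamma=I_n+\mathrm{cov}(\mathbf Z)$, where $\mathbf Z=(Z(U_{x_i}))_i$. Call its mean $\mu$, and let a dot denote differentiation in the $(1,1)$ entry of $B_0$. The Fisher information for this entry is
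$$\mathcal I=\dot\mu^T\Gamma^{-1}\dot\mu+\tfrac12\|\Gamma^{-1/2}\dot\Gamma\Gamma^{-1/2}\|_F^2.$$

We have $\dot\Gamma=E(\dot{\mathbf Z}\mathbf Z^T+\mathbf Z\dot{\mathbf Z}^T)$ and $\mathrm{cov}(\Gamma^{-1/2}\mathbf Z)\preceq I_n$. Bessel's inequality bounds the second term by $2E(\dot{\mathbf Z}^T\Gamma^{-1}\dot{\mathbf Z})$.

Put $z_x=x_1\partial_1(g_0+Z)(U_x)$. Since $s>1$, $E_Zz_x^2\le C$. The variational formula for kernel ridge regression gives
$$\mathcal I\le2E_Z\min_{\varphi\in\mathcal H}\Big[\|\varphi\|_{\mathcal H}^2+\sum_xn_x\{z_x-\varphi(U_x)\}^2\Big].\tag{A.15}$$
Let $\mathcal T=\{x:nP(x)>N^\theta\}$ and $J=N^{1-\theta}$. By (1.2), $|\mathcal T|\le J\le2^q$ and $nP(\mathcal T^c)\le N$.

*Case 1: $s\le d$.* Let $\mathcal E$ be the event that the second coordinates of the $2^q$ points $U_x$ are separated by at least $8^{-q}$. This event holds whp, and it does not involve the first column of $B_0$. Expectations in this case are restricted to $\mathcal E$.

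Put $h=J^{-1/d}$. For $x\in\mathcal T$, let $\rho_1\le\rho_2$ be the distances from $U_x$ to the two nearest other points indexed by $\mathcal T$, each truncated at $h$. Let $\chi_x$ be a smooth bump equal to one at $U_x$, with dyadic radius in $(\rho_2/6,\rho_2/3]$. If the nearest point lies in its support, multiply the bump by an affine function of slope $1/\rho_1$ that equals one at $U_x$ and zero at that point.

No point lies in three of these supports. Otherwise, the center with the largest $\rho_2$ would have two neighbors within $2\rho_2/3$.

The function $\varphi=\sum_{x\in\mathcal T}z_x\chi_x$ interpolates the $z_x$ on $\mathcal T$, and $|\chi_x|\le Ch/\rho_1$. Use (A.14), assigning each bump to the level of its radius. These levels are $O(q)$, so
$$E_Z\|\varphi\|_{\mathcal H}^2\le Cq^6\sum_{x\in\mathcal T}\rho_1^{-2}\rho_2^{2-2s}.$$

Three distinct vertices $x,x',x''$ of the cube are never collinear. Their two difference vectors thus have Gram determinant at least one, and $(U_{x'}-U_x,U_{x''}-U_x)$ has density at most $q^d$. Summing over possible neighbors gives
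$$E(\rho_1^{-2}\rho_2^{2-2s})\le h^{-2s}+q^CJh^{2-2s}\int_{8^{-q}}^ht^{d-3}dt+q^CJ^2\int_{8^{-q}}^hv^{d+1-2s}\int_{8^{-q}}^vt^{d-3}dt\,dv.$$
Since $d\ge2$, $s\le d$ and $Jh^d=1$, this is at most $q^Ch^{-2s}$. Similarly, for $x''\notin\mathcal T$,
$$E\chi_x(U_{x''})^2\le Ch^2E\big[\rho_1^{-2}1\{\|U_{x''}-U_x\|\le h\}\big]\le q^Ch^d.$$
Substitution in (A.15) yields
$$E(\mathcal I1_{\mathcal E})\le q^C\{Jh^{-2s}+nP(\mathcal T^c)\}\le2q^CN.$$

*Case 2: general $s$.* Let $\mathcal E$ be the whole space and put $h=n^{-1/(2s+d)}$. Interpolate only at those $x\in\mathcal T$ that have no other point indexed by $\mathcal T$ within distance $h$. Use disjoint bumps with dyadic radius in $(h/6,h/3]$, so that $E_Z\varphi(u)^2\le C$ everywhere.

A given $x\in\mathcal T$ is omitted with probability at most $q^CJh^d$. Hence
$$E\mathcal I\le(q\log n)^C(Jh^{-2s}+nJh^d+N)\le3(q\log n)^Cn^\theta N^{1-\theta}.$$

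*Step III. From information to error.* Let $\delta$ be the radius in the theorem, with $C$ so large that $\delta^2\{q+E(\mathcal I1_{\mathcal E})\}\to0$. Fix $k$, and shift the $(1,1)$ entry of $B_0$ by $9j\delta$ for $j=0,\dots,k$. Whp the resulting projections are more than $2\delta$ apart. The events that $\check\Pi$ is within $\delta$ of each of them are then disjoint.

Each shift changes the law of $B_0$ by $o(1)$ in total variation, with a likelihood ratio bounded in $L_2$. It changes the conditional law of the data by at most the integral of $\mathcal I^{1/2}$ along the path. On $\mathcal E$, the mean of this integral is $o(1)$ by the Cauchy–Schwarz inequality.

So each of the $k+1$ events has probability within $o(1)$ of the success probability. That probability is therefore at most $1/(k+1)+o(1)$. Since $k$ is arbitrary, it tends to zero. ∎

**Proof of Corollary 2.** Here $H\asymp q$, and Hoeffding's inequality gives
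$$\Pr\{|\log P(X_S)+H|>t\}\le2e^{-ct^2/q}.$$
Note that $1-\theta=d/(2s+d)$.

In case (i), for some $c>0$, the profiles with $nP(x)\le n^{\theta-c}$ have probability tending to one. Hence $N\ge n/2$ eventually, and Theorem 2 applies.

In case (ii), $q=O(\log n)$. For some $c>0$, a set of at most $n^{1-\theta-c}$ profiles has probability at least $1-n^{-c}$. By (1.2), $N\le2n^{1-c}$, and Theorem 3(ii) applies. ∎
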